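# Smaller tubes for nonlinear output feedback MPC by amortizing the estimator corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tube-based output feedback model predictive control (MPC) for constrained nonlinear systems with bounded disturbances. The scheme of Köhler, Müller, and Allgöwer presupposes a robustly stable observer and plans for its largest correction at every step. We show that a bound on the discounted sum of the corrections suffices. Given incremental stabilizability, terminal ingredients, and initial feasibility, an MPC problem of unchanged size is recursively feasible, enforces the constraints, and satisfies an average performance bound. We construct a suitable estimator from a detectability Lyapunov function alone. It requires global solutions of nonconvex problems on a finite window.

Consider Lipschitz systems with $n\ge2$ states whose incremental Lyapunov functions have linear bounds, linear gains, and time constant $\tau$. On this class, the worst-case tube radius per unit disturbance drops from order $\tau^2$ to $\tau^{2-1/n}$ times a power of $\log\tau$. No deterministic causal output feedback achieves a smaller exponent. For quadratic Lyapunov functions and gains, Lipschitz dynamics, and affine outputs, a convex one-step estimator replaces the product of the estimation and control time constants in the tube level by their maximum.

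## I. Introduction

A controller that must respect hard constraints using noisy outputs has to keep a margin from those constraints. In tube-based MPC, this margin covers the distance from the true state to its estimate and the distance from the estimate to a nominal plan. The second distance is driven by the corrections that the estimator makes when measurements arrive. For slow systems it can dominate the margin, and with it the performance guarantee. In this paper, we determine how far it can be reduced.

### Related work

For linear systems, the separate treatment of the two errors goes back to [2]. Its conservatism can be reduced by set-membership estimation [3], by a joint invariant set [4], or by a scalar bound derived from exponentially weighted integral quadratic constraints [5].

The closest work is that of Köhler, Müller, and Allgöwer [1]. Their main result [1, Thm. 4] gives recursive feasibility, constraint satisfaction, and an average performance bound for nonlinear systems. It assumes full-rank additive disturbances and a Luenberger-like observer whose Lyapunov function also certifies detectability. Although their error bounds are updated online, the guaranteed performance is that of a tube which absorbs the largest correction at every step. The safety filter in [6] builds on this tube.

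More recently, Schiller, Buschermöhle, and Müller [7] proved local robust stability of MPC combined with moving horizon estimation, without constraint tightening. Joint funnels for tracking and estimation errors are synthesized in [8] for structured nonlinearities. Separation principles for contracting observers and controllers appear in [9], [10]. To our knowledge, none of these works determines how the smallest achievable tube depends on the two contraction rates.

Several ideas used below have earlier origins:

- Carrying unused supply in a scalar tube is close in spirit to [5].
- Selecting non-falsified models that move little is the principle of consistent model chasing [11], where the unknown is a constant parameter.
- Counting the long steps of a nearest-neighbor path by packing is classical (cf. [12]).
- Error bounds that shrink with the innovation occur in linear set-membership filtering [13].
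- Our lower bound adapts isoperimetric arguments from pursuit–evasion [14].

### Contribution

Let $\tau_{\mathrm o}$ and $\tau_{\mathrm c}$ be the time constants of the detectability and stabilizability Lyapunov functions. Let $m=\lfloor\min\{\tau_{\mathrm o},\tau_{\mathrm c}\}\rfloor$, and let $\bar w$ bound the disturbances.

First, we construct an estimator whose large corrections are rare, using only a detectability Lyapunov function (Theorem 1). The main difficulty is that non-falsified states drift, so the sets to be followed are not nested. We resolve this by anchoring the estimate at several past times. For quadratic Lyapunov functions and regular outputs, we give a convex alternative (Theorem 2).

Second, we show that one additional scalar allows the MPC to exploit such estimators (Theorem 3). For compact constraints, this theorem contains [1, Thm. 4] as a special case. It needs no given observer, and the plant disturbances need not be additive.

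Third, consider Lipschitz systems with $n\ge2$ states and linear comparison functions (Section V). We prove that the tube radius is at most of order
$$\bar w\,\tau_{\mathrm o}\tau_{\mathrm c}\,m^{-1/n}$$
times a power of $\log 2m$. Up to that factor, this is the best worst-case bound on the state that any deterministic causal controller can guarantee on the class. For $\tau_{\mathrm o}=\tau_{\mathrm c}$, the class also contains a system on which the construction in [1, Prop. 2] yields a radius of at least $\bar w\tau_{\mathrm o}\tau_{\mathrm c}/2$, for every choice of observer and Lyapunov functions.

### Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$, and $\mathbf e$ for the first unit vector. The integers in $[a,b]$ are denoted by $\mathbb I_{[a,b]}$. The classes $\mathcal K$ and $\mathcal K_\infty$ have their usual meaning, and $0^0=1$.

## II. Preliminaries

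### A. Problem setup

The plant is
$$x_{t+1}=f_{\mathrm w}(x_t,u_t,w_t),\qquad y_t=h_{\mathrm w}(x_t,u_t,w_t),\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb U$, $w_t\in\mathbb W$, and continuous maps $f_{\mathrm w},h_{\mathrm w}$. The sets $\mathbb U,\mathbb W$ are subsets of Euclidean spaces that contain the origin, and $\mathbb W$ is closed. We set $f(x,u)=f_{\mathrm w}(x,u,0)$. A causal controller computes $u_t$ from $y_0,\dots,y_{t-1}$. It must ensure $(x_t,u_t)\in\mathbb Z$ for a compact set $\mathbb Z\subseteq\mathbb R^n\times\mathbb U$.

**Assumption 1** (Bounded uncertainty). A number $\bar w>0$ and a compact set $\mathbb X_0$ are known such that $x_0\in\mathbb X_0$ and $\|w_t\|\le\bar w$ for all $t$.

### B. Detectability

We use the standard Lyapunov description of incremental input/output-to-state stability ($\delta$-IOSS), cf. [1], [15].

**Definition 1** ($\delta$-IOSS Lyapunov function). A function $W_\delta$ is a $\delta$-IOSS Lyapunov function if there are $\alpha_1,\alpha_2\in\mathcal K_\infty$, $\sigma_1,\sigma_2\in\mathcal K$, and $\eta\in[0,1)$ such that, for all arguments,
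$$\alpha_1(\|x-\tilde x\|)\le W_\delta(x,\tilde x)\le\alpha_2(\|x-\tilde x\|),\tag{2a}$$
$$W_\delta(f_{\mathrm w}(x,u,w),f_{\mathrm w}(\tilde x,u,\tilde w))\le\eta W_\delta(x,\tilde x)+\sigma_1(\|w-\tilde w\|)+\sigma_2(\|y-\tilde y\|),\tag{2b}$$
where $y=h_{\mathrm w}(x,u,w)$ and $\tilde y=h_{\mathrm w}(\tilde x,u,\tilde w)$.

### C. Incremental stabilizability

**Definition 2** ($\delta$-ISS CLF). A function $V_\delta$ is an incremental input-to-state control Lyapunov function if there are $\alpha_3,\alpha_4\in\mathcal K_\infty$, $\sigma_3,\gamma_\kappa\in\mathcal K$, $\rho\in[0,1)$, and a $\mathbb U$-valued feedback $\kappa$ such that
$$\alpha_3(\|x-\bar x\|)\le V_\delta(\bar x,x)\le\alpha_4(\|x-\bar x\|),\tag{3a}$$
$$V_\delta\big(f(\bar x,\bar u),f(x,\kappa(x,\bar x,\bar u))+d\big)\le\rho V_\delta(\bar x,x)+\sigma_3(\|d\|),\tag{3b}$$
$$\|\kappa(x,\bar x,\bar u)-\bar u\|\le\gamma_\kappa(\|x-\bar x\|)\tag{3c}$$
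for all $x,\bar x,d\in\mathbb R^n$ and $\bar u\in\mathbb U$.

The hypotheses of [1, Thm. 4] imply this property. There, $f_{\mathrm w}=f+E_{\mathrm x}w$ with $E_{\mathrm x}$ of full row rank and $\mathbb W$ the whole space. A gain $\sigma$ with respect to $w$ then gives $\sigma_3(r)=\sigma(\|E_{\mathrm x}^\dagger\|r)$.

We define
$$\tau_{\mathrm o}=\frac1{1-\eta},\qquad\tau_{\mathrm c}=\frac1{1-\rho},\qquad m=\lfloor\min\{\tau_{\mathrm o},\tau_{\mathrm c}\}\rfloor.$$
Since $(1-1/\tau_{\mathrm c})^{\tau_{\mathrm c}-1}\ge\exp(-1)$, we have
$$1/3<\rho^k\le1,\qquad k\in\mathbb I_{[0,m-1]}.\tag{4}$$

## III. State estimation bounds

For a sequence of estimates $\hat x_t$, we call $d_t=\hat x_{t+1}-f(\hat x_t,u_t)$ the *correction*. The MPC needs to know the current error, its possible growth, and the cumulative effect of the corrections.

**Assumption 2** (Estimator with a reserve). There are a function $V_{\mathrm o}$ with bounds of the form (2a), nondecreasing maps $\varphi,g:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, and a fixed point $e_{\max}$ of $\varphi$. From the data up to time $t-1$, the estimator computes $\hat x_t$, $\bar e_t$, and $b_t\ge0$ such that, for all inputs and all $t$,
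$$V_{\mathrm o}(\hat x_t,x_t)\le\bar e_t,\qquad\bar e_{t+1}\le\varphi(\bar e_t),\tag{5a}$$
$$\sigma_3(\|d_t\|)+b_{t+1}\le\rho b_t+g(\bar e_t)\quad\text{whenever }(x_t,u_t)\in\mathbb Z.\tag{5b}$$

The *reserve* $b_t$ pays for occasional corrections that exceed the allowance $g$. The stationary tube level will be
$$s_{\max}:=\tau_{\mathrm c}\,g(e_{\max}).\tag{6}$$

The observer in [1] satisfies Assumption 2 with $b_t\equiv0$ and $g(e)=\gamma_{\mathrm{s,o}}(e)+\gamma_{\mathrm{s,w}}(\bar w)$, in the notation of [1, Prop. 2]. In that case $g$ must cover the largest correction. We now construct estimators for which $g$ only has to cover an average.

### A. Set-membership estimation on a moving window

Let Assumption 1 hold and let $W_\delta$ be a $\delta$-IOSS Lyapunov function. A sequence $(z_k,\dots,z_t)$ is *consistent* if there are $v_l\in\mathbb W$ with $\|v_l\|\le\bar w$ such that
$$z_{l+1}=f_{\mathrm w}(z_l,u_l,v_l),\qquad y_l=h_{\mathrm w}(z_l,u_l,v_l),\qquad l\in\mathbb I_{[k,t-1]}.$$
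Put $\bar\sigma=\sigma_1(2\bar w)$. By (2b), two consistent sequences satisfy
$$W_\delta(z_{l+1},z'_{l+1})\le\eta W_\delta(z_l,z'_l)+\bar\sigma.\tag{7}$$
Consequently,
$$\|z_t-z'_t\|\le\Phi(\|z_k-z'_k\|,t-k),\qquad\Phi(r,T):=\alpha_1^{-1}(\alpha_2(r)+T\bar\sigma).\tag{8}$$

Define
$$e_{\max}=2\tau_{\mathrm o}\bar\sigma,\qquad D=\alpha_1^{-1}(e_{\max}),\qquad\varphi(e)=\max\{\eta e+\bar\sigma,e_{\max}\}.$$
Let $\bar e_0=\max\{e_{\max},\alpha_2(\operatorname{diam}\mathbb X_0)\}$ and $\bar e_{t+1}=\varphi(\bar e_t)$. This sequence is nonincreasing and first equals $e_{\max}$ at some finite time $t^*$.

Choose an integer $M>\max\{m,t^*\}$ with $\eta^{M-1}\alpha_2(2D)\le\tau_{\mathrm o}\bar\sigma$. By (7), consistent sequences then satisfy
$$\|z_k-z'_k\|\le2D,\quad t-k\ge M-1\quad\Longrightarrow\quad W_\delta(z_t,z'_t)\le e_{\max}.\tag{9}$$

The estimation window starts at $t_0=t_0(t)=M\max\{\lfloor t/M\rfloor-1,0\}$, so its length is below $2M$. Let $\mathcal C_t$ be the set of consistent sequences on $\mathbb I_{[t_0,t]}$ with
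$$z_0\in\mathbb X_0\ \text{ if }t_0=0,\qquad\|z_{t_0}-\hat x_{t_0}\|\le D\ \text{ if }t_0>0.$$
This set is compact. At time $t$ we select some $z^t\in\mathcal C_t$ and put $\hat x_t=z^t_t$. For $t\ge1$, the *jump* is
$$j_t=\|z^t_{t-1}-\hat x_{t-1}\|.$$

**Proposition 1.** For any selection rule, $\mathcal C_t$ contains the true trajectory, and $W_\delta(z_t,z'_t)\le\bar e_t$ for all $z,z'\in\mathcal C_t$. Moreover, $j_t\le\alpha_1^{-1}(\bar e_{t-1})$ for $t\ge1$.

*Proof.* **Part I.** For $t<2M$, the first two claims follow from Assumption 1 and (7). For $t\ge2M$, we have $t^*<t_0\le t-M$. By induction, $\|x_{t_0}-\hat x_{t_0}\|\le D$, so the true trajectory lies in $\mathcal C_t$. The bound on pairs follows from (9).

**Part II.** If $t_0(t)=t_0(t-1)$, the truncation of $z^t$ belongs to $\mathcal C_{t-1}$, and Part I bounds $j_t$. Otherwise, $t_0(t)=t-M$ and $t_0(t-1)=t_0(t-M)$. The truncation of $z^{t-1}$ at time $t-M$ then belongs to $\mathcal C_{t-M}$. Hence both $z^{t-1}_{t-M}$ and $z^t_{t-M}$ lie within $D$ of $\hat x_{t-M}$, and (9) gives $j_t\le D$. ∎

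To convert jumps into corrections, fix a nondecreasing function $\gamma$ such that
$$\sigma_3(\|f_{\mathrm w}(z,u,v)-f(\hat x,u)\|)\le\gamma(\|z-\hat x\|).\tag{10}$$
We require (10) for all $z$, all $v\in\mathbb W$ with $\|v\|\le\bar w$, and all $(\hat x,u)$ for which some $(x,u)\in\mathbb Z$ satisfies $\|x-\hat x\|\le\alpha_1^{-1}(\bar e_0)$. Such a function exists by continuity and compactness. Proposition 1 then gives
$$(x_t,u_t)\in\mathbb Z\quad\Longrightarrow\quad\sigma_3(\|d_t\|)\le\gamma(j_{t+1}).\tag{11}$$
An arbitrary selection therefore achieves $s_{\max}=\tau_{\mathrm c}\gamma(D)$ without a reserve. We improve this value by selecting more carefully.

### B. Estimates with few large jumps

The selection uses levels $i\in\mathbb I_{[1,L]}$ with fixed radii $r_i\ge0$ and lifetimes $T_i\ge1$. Level $i$ stores a reference time $t_i$ and an anchor $a_i\in\mathbb R^n$. We say that level $0$ *changes* at the times $0,t^*,2M,3M,\dots$. A level $i\ge1$ changes when it is reset or moved below.

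**Algorithm 1** (Selection at time $t$). Set $\mathcal C^0_t=\mathcal C_t$. For $i=1,\dots,L$:

1. If level $i-1$ changes at time $t$, or if $t-t_i>T_i$, pick any $z\in\mathcal C_t^{i-1}$ and set $t_i=t$, $a_i=z_t$. This is a *reset*.
2. Otherwise, pick $z\in\mathcal C_t^{i-1}$ minimizing $\lambda=\|z_{t_i}-a_i\|$. If $\lambda>r_i$, set $a_i=z_{t_i}$. This is a *move of length $\lambda$*.
3. Set $\mathcal C_t^i=\{z'\in\mathcal C_t^{i-1}:\|z'_{t_i}-a_i\|\le r_i\}$.

Return the last sequence picked as $z^t$.

Each $\mathcal C^i_t$ is compact and contains the sequence picked at level $i$. A change at one level resets all subsequent levels. In particular, $t_i\ge t_0$ and $t-t_i\le T_i$ after each update. An *epoch* of level $i$ runs from one of its resets until just before the next.

**Proposition 2.** Let $R_0\ge D$ and $R_i\ge\Phi(2r_i,T_i)$ for $i\in\mathbb I_{[1,L]}$. For each such $i$:

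(a) If level $i$ does not change at time $t$, then $j_t\le R_i$. If it makes a move of length $\lambda$, then $j_t\le\Phi(\lambda+2r_i,T_i)$.

(b) For $0<s\le R_{i-1}$, an epoch of level $i$ starting at or after $t^*$ contains at most $(3R_{i-1}/s)^n-1$ moves longer than $s$.

*Proof.* **Part I.** In the two cases of (a), $\|z^t_{t_i}-z^{t-1}_{t_i}\|$ is at most $2r_i$ and $\lambda+2r_i$, respectively. Apply (8) on $\mathbb I_{[t_i,t-1]}$.

**Part II.** After the first time of the epoch, levels $0,\dots,i-1$ do not change. Truncation therefore maps $\mathcal C^{i-1}_t$ into $\mathcal C^{i-1}_{t-1}$. Hence the sets
$$\mathbb S_t=\{z_{t_i}:z\in\mathcal C_t^{i-1}\}$$
decrease during the epoch. All anchors of the epoch lie in $\mathbb S_{t_i}$. This set has diameter at most $R_{i-1}$, by Proposition 1 if $i=1$ and by (8) if $i>1$.

Suppose the anchor leaves a point $a$ at time $t$ by a move longer than $s$. By minimality, all of $\mathbb S_t$ is farther than $s$ from $a$, and so are all later anchors of the epoch. These departure points and the final anchor are therefore pairwise more than $s$ apart. Comparing the volumes of balls of radius $s/2$ and $R_{i-1}+s/2$ bounds their number by $(1+2R_{i-1}/s)^n\le(3R_{i-1}/s)^n$. ∎

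We use two parameter choices. Each specifies an integer $\bar T\le m$ and numbers $J_1\ge\dots\ge J_{\bar T}$.

**Design A** (Any $\delta$-IOSS Lyapunov function). Take $\bar T=\lfloor\sqrt m\rfloor$, $L=1$, $r_1=0$, $T_1=\bar T$, and
$$J_k=\min\{D,\Phi(9Dk^{-1/n},\bar T)\}.$$

**Design B** (Power bounds). Suppose $\alpha_1(r)=c_1r^p$ and $\alpha_2(r)=c_2r^p$ with $p\ge1$. Fix $\nu\ge n$ with $\nu>p$. Let $L$ be the smallest positive integer with $(\nu/p)^L\ge\log_2m$, and define
$$K=(1+3^pc_2/c_1)^{1/p},\qquad B=2K(6K)^L,\qquad\theta_i=m^{(p/\nu)^{L+1-i}}\quad(i\in\mathbb I_{[1,L+1]}).$$
Take
$$\bar T=m,\qquad T_i=m/\theta_i,\qquad r_i=D\theta_{i+1}^{-1/\nu},\qquad J_k=D\min\{1,Bk^{-1/\nu}\}.$$
Since $L\le1+\ln(\log_22m)/\ln(\nu/p)$, we have
$$B\le12K^2(\log_22m)^{\ln(6K)/\ln(\nu/p)}.\tag{12}$$

In Design B, the drift during one lifetime is matched to the radius of that level. The lifetimes decrease so quickly that $O(\log\log m)$ levels suffice.

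**Proposition 3.** For either design, let $I$ consist of at most $\bar T$ consecutive times larger than $t^*$. Then the $k$-th largest of the jumps $j_t$, $t\in I$, is at most $J_k$.

*Proof.* All these jumps are at most $D$ by Proposition 1.

**Part I (Counting).** Let $E_i$ be one plus the number of resets of level $i$ in $I$, and let $F_i$ be one plus the number of its changes in $I$. Let $G_i(s)$ count the times in $I$ at which level $i$ is reset or moves by more than $s$. Then $F_i=1+G_i(r_i)$ for $i\ge1$.

Since $M>\bar T$, we have $F_0\le2$. Resets that are not caused by level $i-1$ are more than $T_i$ apart. At most $E_i$ epochs meet $I$, and all of them start at or after $t^*$. With Proposition 2(b), we obtain
$$E_i\le F_{i-1}+\lceil\bar T/T_i\rceil,\qquad1+G_i(s)\le E_i\,(3R_{i-1}/s)^n\quad(0<s\le R_{i-1}).\tag{13}$$

**Part II (Design A).** Take $R_0=D$, $R_1=\Phi(0,\bar T)$, and $s=9Dk^{-1/n}$. If $s>D$, then $\Phi(s,\bar T)\ge s$ gives $J_k=D$. Otherwise, (13) gives $E_1\le3$ and $G_1(s)<3^{1-n}k\le k$. By Proposition 2(a), every jump larger than $\Phi(s,\bar T)$ is counted by $G_1(s)$.

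**Part III (Design B).** We have $1\le\theta_1\le2$, $\theta_i=\theta_{i+1}^{p/\nu}$, and $\theta_{L+1}=m$. Since $m\bar\sigma\le e_{\max}=c_1D^p$, it follows that $T_i\bar\sigma\le c_1r_i^p$. Therefore
$$\Phi(3s,T_i)\le Ks\qquad\text{for }s\ge r_i.\tag{14}$$
Put $r_0=D\theta_1^{-1/\nu}\ge D/2$. The radii $r_0,\dots,r_L$ are nonincreasing. By (14) and $K\ge3$, we may use $R_i=Kr_i$ for all $i\in\mathbb I_{[0,L]}$.

Let $A=(3K)^\nu$. We show by induction that $F_{i-1}\le2(2A)^{i-1}\theta_i$. This holds for $i=1$. If it holds for $i$, then $\lceil\theta_i\rceil\le2\theta_i$ and (13) give $E_i\le4(2A)^{i-1}\theta_i$. For $r_i\le s\le r_{i-1}$, using $\nu\ge n$,
$$1+G_i(s)\le E_i\,\frac A{\theta_i}\Big(\frac Ds\Big)^\nu\le2(2A)^i\Big(\frac Ds\Big)^\nu.\tag{15}$$
Taking $s=r_i$ yields $F_i\le2(2A)^i\theta_{i+1}$, which completes the induction.

Now fix $k\le m$ and put $s=2(6K)^LDk^{-1/\nu}$. Then $s\ge r_L$ and $Ks=BDk^{-1/\nu}$. If $s\ge r_0$, then $J_k=D$. Otherwise, choose $i$ with $r_i\le s\le r_{i-1}$. By Proposition 2(a) and (14), every jump larger than $Ks$ is counted by $G_i(s)$. By (15),
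$$G_i(s)<2(2A)^L(D/s)^\nu=2^{(L+1)(1-\nu)}k\le k.\qquad∎$$

**Theorem 1.** Let Assumption 1 hold, and let the system admit a $\delta$-IOSS Lyapunov function and a $\delta$-ISS CLF. With Design A or B, Algorithm 1 satisfies Assumption 2 with $V_{\mathrm o}=W_\delta$, $e_{\max}=2\tau_{\mathrm o}\sigma_1(2\bar w)$, and
$$s_{\max}=\frac1{1-\rho^{\bar T}}\sum_{k=1}^{\bar T}\rho^{k-1}\gamma(J_k)\le\tau_{\mathrm c}\gamma(D).\tag{16}$$
For Design A,
$$s_{\max}\le\tau_{\mathrm c}\Big(\gamma(\varepsilon)+\frac{3\gamma(D)}{\sqrt{\bar T}}\Big),\qquad\varepsilon=\alpha_1^{-1}\Big(\alpha_2\big(9D\bar T^{-1/(2n)}\big)+\frac{e_{\max}}{\bar T}\Big).\tag{17}$$
For Design B with $\gamma(r)=c_\gamma(r^p+\bar w^p)$,
$$s_{\max}\le c_\gamma\tau_{\mathrm c}\Big(\bar w^p+\frac{3\nu}{\nu-p}\,B^pD^p\,m^{-p/\nu}\Big).\tag{18}$$

*Proof.* **Part I.** Define $s_{\max}$ by the equality in (16), and put
$$g(e)=(1-\rho)s_{\max}+\begin{cases}0,&e\le e_{\max},\\ \gamma(\alpha_1^{-1}(e)),&e>e_{\max},\end{cases}\qquad b_t=s_{\max}-\sum_{l=t^*+1}^t\rho^{t-l}\gamma(j_l).$$
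The sum is empty for $t\le t^*$. The map $g$ is nondecreasing and agrees with (6). Proposition 1 gives (5a).

Split the sum into blocks of $\bar T$ terms, going backward from $t$. The last block may be shorter. By Proposition 3 and the rearrangement inequality, block $q=0,1,\dots$ contributes at most $\rho^{q\bar T}\sum_{k=1}^{\bar T}\rho^{k-1}\gamma(J_k)$. Hence $b_t\ge0$.

For $t<t^*$, we have $b_{t+1}=b_t=s_{\max}$ and $\bar e_t>e_{\max}$. Thus (5b) follows from (11) and Proposition 1. For $t\ge t^*$, we have $b_{t+1}=\rho b_t+g(\bar e_t)-\gamma(j_{t+1})$, and (5b) follows from (11).

**Part II.** The number $s_{\max}/\tau_{\mathrm c}$ is a weighted average of the values $\gamma(J_k)\le\gamma(D)$, which proves (16). By (4), each weight is at most $3/\bar T$.

In Design A, $\bar T\bar\sigma\le e_{\max}/\bar T$, so $J_k\le\varepsilon$ for $k\ge\sqrt{\bar T}$. The remaining indices have total weight at most $3/\sqrt{\bar T}$. This proves (17). In Design B, (18) follows from $\sum_{k=1}^mk^{-p/\nu}\le m^{1-p/\nu}/(1-p/\nu)$. ∎

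In (17), $\varepsilon\to0$ as $m\to\infty$ with $n,\alpha_1,\alpha_2,e_{\max}$ fixed. The form of $\gamma$ in (18) is available whenever $f_{\mathrm w}$ is Lipschitz in $(x,w)$ and $\sigma_3$ is a multiple of $r^p$.

**Remark 1** (Computation). Algorithm 1 solves at most $L$ problems per step, each on fewer than $2M$ samples. Like the set-membership update in [1, Thm. 2], it relies on global solutions. The constant $B$ is large, so (18) is primarily a statement about order. The next estimator avoids both drawbacks under additional structure.

### C. Quadratic Lyapunov functions

**Assumption 3** (Quadratic bounds and regular outputs). The set $\mathbb W$ is the whole space. Definition 1 holds with $W_\delta(x,\tilde x)=\|x-\tilde x\|_P^2$, $\eta>0$, and $\sigma_1(r)=c_{\mathrm w}r^2$. For $\zeta=(\xi,v)$, write $|\zeta|^2=\eta\|\xi\|_P^2+c_{\mathrm w}\|v\|^2$. There are $c_{\mathrm d},\mu\ge0$ and matrices $H(x,u)$ such that, for all arguments,
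$$\sigma_3(\|f_{\mathrm w}(x+\xi,u,v)-f(x,u)\|)\le c_{\mathrm d}|\zeta|^2,$$
$$\|h_{\mathrm w}(x+\xi,u,v)-h_{\mathrm w}(x,u,0)-H(x,u)\zeta\|\le\mu|\zeta|^2.$$

Choose $\beta\in[1,1/\eta)$ and, for this estimator, set
$$\tilde\eta=\beta\eta,\qquad\tilde\sigma=\beta c_{\mathrm w}\bar w^2,\qquad\varphi(e)=\tilde\eta e+\tilde\sigma,\qquad e_{\max}=\tilde\sigma/(1-\tilde\eta).$$
Let $\chi_t=\eta\bar e_t+c_{\mathrm w}\bar w^2$, and let $\zeta_t=(\xi_t,v_t)$ solve the convex problem
$$\min_\zeta|\zeta|^2\quad\text{s.t.}\quad\|y_t-h_{\mathrm w}(\hat x_t,u_t,0)-H(\hat x_t,u_t)\zeta\|\le\mu\chi_t.\tag{19a}$$
The update is
$$\hat x_{t+1}=f_{\mathrm w}(\hat x_t+\xi_t,u_t,v_t),\qquad\bar e_{t+1}=\varphi(\bar e_t)-|\zeta_t|^2.\tag{19b}$$

**Theorem 2.** Let the system admit a $\delta$-ISS CLF, let Assumptions 1 and 3 hold, and let $W_\delta(\hat x_0,x_0)\le\bar e_0$. Suppose that
$$\sigma_2(2\mu\chi)\le(\beta-1)\chi\qquad\text{for }0\le\chi\le\max\{\bar e_0,e_{\max}\}.\tag{20}$$
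Then (19) satisfies Assumption 2 with $V_{\mathrm o}=W_\delta$, $b_t=c_{\mathrm d}\bar e_t$, and
$$s_{\max}=\frac{c_{\mathrm d}\tilde\sigma}{1-\max\{\tilde\eta,\rho\}}.\tag{21}$$

*Proof.* Suppose inductively that $W_\delta(\hat x_t,x_t)\le\bar e_t\le\max\{\bar e_0,e_{\max}\}$. Then $\chi_t\le\varphi(\bar e_t)\le\max\{\bar e_0,e_{\max}\}$. The vector $\zeta=(x_t-\hat x_t,w_t)$ satisfies $|\zeta|^2\le\chi_t$, so it is feasible in (19a). Since $\zeta_t$ is the projection of the origin onto a closed convex set,
$$|\zeta-\zeta_t|^2\le|\zeta|^2-|\zeta_t|^2\le\chi_t-|\zeta_t|^2.$$
In particular, $|\zeta_t|^2\le\chi_t$, and hence $\|h_{\mathrm w}(\hat x_t+\xi_t,u_t,v_t)-y_t\|\le2\mu\chi_t$. By (2b) and (20),
$$W_\delta(\hat x_{t+1},x_{t+1})\le\beta\chi_t-|\zeta_t|^2=\bar e_{t+1}\le\varphi(\bar e_t).$$
This completes the induction and proves (5a). Finally,
$$\sigma_3(\|d_t\|)+b_{t+1}\le c_{\mathrm d}\varphi(\bar e_t)\le\rho b_t+g(\bar e_t)$$
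with $g(e)=c_{\mathrm d}(\tilde\sigma+\max\{\tilde\eta-\rho,0\}\,e)$. Substituting this $g$ in (6) gives (21). ∎

For outputs that are affine in $(x,w)$, we take $\mu=0$ and $\beta=1$. Then (19a) is a least-norm problem with a closed-form solution. If $\mu>0$ and $\sigma_2$ is quadratic, (20) holds for any fixed $\beta\in(1,1/\eta)$ once $\bar e_0$ and $\bar w$ are small enough.

With the same constants, bounding each correction separately gives the level $c_{\mathrm d}\tilde\sigma/((1-\tilde\eta)(1-\rho))$. For $\tilde\eta=\rho=0.96$, this is 25 times larger than (21).

## IV. Robust output-feedback MPC

### A. Tube dynamics

The reserve and the tracking error can be propagated as a single scalar.

**Proposition 4.** Let $V_\delta$ be a $\delta$-ISS CLF and let Assumption 2 hold. If $u_t=\kappa(\hat x_t,\bar x,\bar u)$ and $(x_t,u_t)\in\mathbb Z$, then
$$V_\delta(f(\bar x,\bar u),\hat x_{t+1})+b_{t+1}\le\rho\big(V_\delta(\bar x,\hat x_t)+b_t\big)+g(\bar e_t).$$

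*Proof.* Apply (3b) with $x=\hat x_t$ and $d=d_t$, and add (5b). ∎

### B. Homothetic tube-based MPC

Define the tube cross-section
$$\mathbb T(\bar x,\bar u,e,s)=\{(x,\kappa(\hat x,\bar x,\bar u)):V_\delta(\bar x,\hat x)\le s,\ V_{\mathrm o}(\hat x,x)\le e\}.$$
Let the stage cost $\ell(\bar x,\bar u,e,s)$ and the terminal cost $V_{\mathrm f}(\bar x,e,s)$ be continuous and nondecreasing in $e$ and $s$. For a horizon $N\ge1$, the problem at time $t$ is
$$\begin{aligned}\min_{\bar x_{0|t},\bar u_{\cdot|t}}\ &\sum_{k=0}^{N-1}\ell(\bar x_{k|t},\bar u_{k|t},\bar e_{k|t},\bar s_{k|t})+V_{\mathrm f}(\bar x_{N|t},\bar e_{N|t},\bar s_{N|t})\\ \text{s.t. }\ &\bar e_{0|t}=\bar e_t,\qquad\bar s_{0|t}=V_\delta(\bar x_{0|t},\hat x_t)+b_t,\\ &\bar x_{k+1|t}=f(\bar x_{k|t},\bar u_{k|t}),\qquad\bar e_{k+1|t}=\varphi(\bar e_{k|t}),\\ &\bar s_{k+1|t}=\rho\bar s_{k|t}+g(\bar e_{k|t}),\\ &\mathbb T(\bar x_{k|t},\bar u_{k|t},\bar e_{k|t},\bar s_{k|t})\subseteq\mathbb Z,\qquad k\in\mathbb I_{[0,N-1]},\\ &(\bar x_{N|t},\bar e_{N|t},\bar s_{N|t})\in\mathbb X_{\mathrm f}.\end{aligned}\tag{22}$$
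This problem has the same variables and the same number of constraints as the one in [1]. The known scalar $b_t$ is what permits the smaller allowance $g$.

**Algorithm 2** (Closed loop). At each time $t$:

1. Update $\hat x_t$, $\bar e_t$, and $b_t$.
2. Solve (22) and mark the solution by a star.
3. Apply $u_t=\kappa(\hat x_t,\bar x^*_{0|t},\bar u^*_{0|t})$.

Exact minimization is unnecessary in Step 2. Any feasible point suffices at $t=0$. Afterwards, any feasible point that costs no more than the shifted solution in the proof below suffices.

**Assumption 4** (Terminal ingredients). There is a map $k_{\mathrm f}:\mathbb R^n\to\mathbb U$ with the following property. Let $(\bar x,e,s)\in\mathbb X_{\mathrm f}$, $\bar u=k_{\mathrm f}(\bar x)$, $\bar x^+=f(\bar x,\bar u)$, $e^+\in[0,\varphi(e)]$, and $s^+\in[0,\rho s+g(e)]$. Then $(\bar x^+,e^+,s^+)\in\mathbb X_{\mathrm f}$, $\mathbb T(\bar x,\bar u,e,s)\subseteq\mathbb Z$, and
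$$V_{\mathrm f}(\bar x^+,e^+,s^+)-V_{\mathrm f}(\bar x,e,s)\le\ell(0,0,e_{\max},s_{\max})-\ell(\bar x,\bar u,e,s).$$

This is the terminal condition of [1], written for our $\varphi$ and $g$. For a simple design, suppose that $f(0,0)=0$ and that $\mathbb T(0,0,e_{\max},s_{\mathrm f})\subseteq\mathbb Z$ for some $s_{\mathrm f}\ge s_{\max}$. If $\ell(0,0,e_{\max},\cdot)$ has Lipschitz constant $c_\ell$ on $[s_{\max},s_{\mathrm f}]$, one can take
$$\mathbb X_{\mathrm f}=\{0\}\times[0,e_{\max}]\times[0,s_{\mathrm f}],\qquad k_{\mathrm f}=0,\qquad V_{\mathrm f}=c_\ell\tau_{\mathrm c}\max\{s-s_{\max},0\}.\tag{23}$$
The conditions follow from $e^+\le e_{\max}$ and $s^+-s_{\max}\le\rho(s-s_{\max})$.

**Theorem 3.** Let Assumption 1 hold and let the system admit a $\delta$-ISS CLF. Use an estimator satisfying Assumption 2, let Assumption 4 hold, and let (22) be feasible at $t=0$. Under Algorithm 2, problem (22) is feasible and $(x_t,u_t)\in\mathbb Z$ for all $t\ge0$, and
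$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\ell(\bar x^*_{0|t},\bar u^*_{0|t},\bar e_t,\bar s^*_{0|t})\le\ell(0,0,e_{\max},s_{\max}).\tag{24}$$
Such an estimator exists whenever the system admits a $\delta$-IOSS Lyapunov function, with $s_{\max}$ bounded by (16) and (17). One can achieve (18) under the power bounds stated there, and (21) under the conditions of Theorem 2.

*Proof.* **Part I (Constraints).** Suppose (22) is feasible at time $t$. Since $b_t\ge0$, we have $V_\delta(\bar x^*_{0|t},\hat x_t)\le\bar s^*_{0|t}$. Together with (5a), this places $(x_t,u_t)$ in the first cross-section, and hence in $\mathbb Z$.

**Part II (Feasibility).** We use the shifted solution, as in [1]. Set $\bar x_{0|t+1}=\bar x^*_{1|t}$, $\bar u_{k|t+1}=\bar u^*_{k+1|t}$ for $k\le N-2$, and $\bar u_{N-1|t+1}=k_{\mathrm f}(\bar x^*_{N|t})$. By Part I, Proposition 4 applies and gives $\bar s_{0|t+1}\le\bar s^*_{1|t}$. Condition (5a) gives $\bar e_{0|t+1}\le\bar e_{1|t}$. Since $\varphi$ and $g$ are nondecreasing,
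$$\bar e_{k|t+1}\le\bar e_{k+1|t},\qquad\bar s_{k|t+1}\le\bar s^*_{k+1|t},\qquad k\in\mathbb I_{[0,N-1]}.$$
For $k\le N-2$, each new cross-section is thus contained in an old one. Moreover, $\bar e_{N|t+1}\le\varphi(\bar e_{N|t})$ and $\bar s_{N|t+1}\le\rho\bar s^*_{N|t}+g(\bar e_{N|t})$. Assumption 4, applied at the old terminal point, gives the constraint for $k=N-1$ and the terminal constraint. Parts I and II therefore hold for all $t$ by induction.

**Part III (Performance).** Let $\mathcal J_t$ be the cost of the solution used at time $t$. Monotonicity of $\ell$ and Assumption 4 give
$$\mathcal J_{t+1}-\mathcal J_t\le\ell(0,0,e_{\max},s_{\max})-\ell(\bar x^*_{0|t},\bar u^*_{0|t},\bar e_t,\bar s^*_{0|t}).$$
By (3c), every cross-section contains its nominal pair $(\bar x,\bar u)$. All nominal pairs thus lie in $\mathbb Z$, and the terminal states lie in $f(\mathbb Z)$. By compactness, continuity, and monotonicity in $e,s$, the sequence $\mathcal J_t$ is bounded below. Summing over $t$ proves (24). The remaining claims are Theorems 1 and 2. ∎

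**Remark 2** (Early prediction steps). The reserve enlarges the first cross-sections, but this can be avoided. Suppose that $\sigma_3(\|d_t\|)\le g'(\bar e_t)$ whenever $(x_t,u_t)\in\mathbb Z$, with $g'$ nondecreasing. Let $s'_{k|t}$ be the prediction obtained from $g'$ and zero reserve. Part II also gives $s'_{k|t+1}\le s'_{k+1|t}$. Theorem 3 therefore remains valid if $\min\{\bar s_{k|t},s'_{k|t}\}$ is used in the constraints $\mathbb T\subseteq\mathbb Z$.

## V. Worst-case examples

We now compare the new bound with the limits of output feedback and with [1]. To isolate the role of the time constants, we fix all other gains.

### System class

Let $n\ge2$, $\Lambda\ge3$, and $\eta,\rho\in[0,1)$. The class $\mathcal S(n,\eta,\rho,\Lambda)$ consists of the systems (1) with the following properties:

- $\mathbb U$ and $\mathbb W$ are Euclidean spaces, and $f(0,0)=0$.
- $\|f_{\mathrm w}(x,u,w)-f_{\mathrm w}(\tilde x,u,\tilde w)\|\le\Lambda(\|x-\tilde x\|+\|w-\tilde w\|)$ for all arguments.
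- Definitions 1 and 2 hold with rates $\eta,\rho$, with $\alpha_1(r)=\alpha_3(r)=r$, and with all other comparison functions equal to $r\mapsto\Lambda r$.

We take $\mathbb X_0=\{x:\|x\|\le\tau_{\mathrm o}\bar w\}$ and define
$$Q=\bar w\,\tau_{\mathrm o}\tau_{\mathrm c}\,m^{-1/n}.$$

**Corollary 1.** There are $C,c>0$, depending only on $\Lambda$, such that the following holds with $R=C(\log_22m)^cQ$. For every system in $\mathcal S(n,\eta,\rho,\Lambda)$, Design B gives $e_{\max}+s_{\max}\le R$.

Let $\mathbb Z$ contain $\mathbb Z_R=\{(x,u):\|x\|\le R,\ \|u\|\le\Lambda R\}$. With $\ell=\|\bar x\|+e+s$, the ingredients (23) for $s_{\mathrm f}=s_{\max}$, and $\hat x_0=0$, Algorithm 2 is feasible at all times and
$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\|x_t\|\le R.$$
For $\mathbb Z=\mathbb Z_R$, it ensures $\|x_t\|\le R$ for all $t$.

*Proof.* Use $p=1$ and $\nu=n$. Then $K=1+3\Lambda$, $\gamma(r)=\Lambda^2(r+\bar w)$, and $D=\bar e_0=e_{\max}=4\Lambda\tau_{\mathrm o}\bar w$. Both $\tau_{\mathrm o}\bar w$ and $\tau_{\mathrm c}\bar w$ are at most $Q$. The first claim follows from (12), (18), and $n\ge2$.

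By (2a), (3a), and (3c), we have $\mathbb T(0,0,e_{\max},s_{\max})\subseteq\mathbb Z_R$. At $t=0$, Algorithm 1 may pick $z_0=0$ at every level. The zero nominal trajectory is then feasible, with $\bar s_{k|0}=s_{\max}$. Theorem 3 applies, and the stage cost at time $t$ bounds $\|x_t\|$. ∎

### A limit for all causal controllers

**Theorem 4.** For every $\bar w>0$, the class $\mathcal S(n,\eta,\rho,\Lambda)$ contains a system with the following property. For every deterministic causal controller, some initial state and disturbance sequence satisfying Assumption 1 give
$$\sup_t\|x_t\|\ge Q/108.$$
If $\eta\le\rho$, they can be chosen such that $\liminf_{t\to\infty}\|x_t\|\ge Q/24$. The system also satisfies the assumptions of [1, Thm. 4] on additive disturbances, the observer, and the common Lyapunov function.

*Proof.* **Part I (System).** Let $\lambda=\min\{\eta,\rho\}$, and let $r>0$ be chosen below. With input $u\in\mathbb R^n$ and disturbance $(w,v)\in\mathbb R^{2n}$, consider
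$$x^+=\rho x+y^1\mathbf e+w,\qquad y^1=\min\{\|x-u\|,r\},\qquad y^2=(\rho-\lambda)x+v.$$
The dynamics are 2-Lipschitz in $x$, and $f(0,0)=0$. The identity
$$x^+=\lambda x+y^1\mathbf e+y^2+w-v$$
shows that the Euclidean distance satisfies Definition 1 with gains $\sqrt2$. It is also a Lyapunov function for the constant-gain observer $\hat x^+=\lambda\hat x+y^1\mathbf e+y^2$. Finally, it satisfies Definition 2 with $\kappa=\bar u+x-\bar x$ and unit gains.

Put $a=\tau_{\mathrm o}\bar w/6$, and let $\mathbb B\subset\mathbb X_0$ be the closed ball of radius $a$ centered at $a\mathbf e$. Its points have norm at most $2a$ and a nonnegative first coordinate. Define $\tilde x_0=0$ and $\tilde x_{t+1}=\rho\tilde x_t+r\mathbf e$. Let $u_t$ be the response of the controller to the outputs
$$y^1_t=r,\qquad y^2_t=(\rho-\lambda)\tilde x_t.\tag{25}$$
Let $\mathbb O_t$ be the open ball of radius $r$ centered at $u_t-\tilde x_t$. As long as $\xi_t\notin\mathbb O_t$, the sequence $x_t=\tilde x_t+\xi_t$ is a closed-loop trajectory with outputs (25) for the disturbances
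$$w_t=\xi_{t+1}-\rho\xi_t,\qquad v_t=(\lambda-\rho)\xi_t.\tag{26}$$

**Part II ($\eta\le\rho$).** Choose $r=a\tau_{\mathrm o}^{-1/n}/2$. Define compact subsets of $\mathbb B$ by
$$\mathbb A_0=\mathbb B\setminus\mathbb O_0,\qquad\mathbb A_{t+1}=\big(\eta\mathbb A_t+(1-\eta)\mathbb B\big)\setminus\mathbb O_{t+1}.$$
Normalize volume so that $\operatorname{vol}\mathbb B=1$. Then $\operatorname{vol}\mathbb O_t=2^{-n}/\tau_{\mathrm o}$ and $\operatorname{vol}\mathbb A_0\ge2^{-n}$.

The Brunn–Minkowski inequality [16] states that $\operatorname{vol}(X+Y)^{1/n}\ge(\operatorname{vol}X)^{1/n}+(\operatorname{vol}Y)^{1/n}$ for nonempty compact sets $X,Y\subset\mathbb R^n$. If $\operatorname{vol}\mathbb A_t\ge2^{-n}$, it gives
$$\operatorname{vol}\mathbb A_{t+1}\ge\Big(\frac\eta2+1-\eta\Big)^n-\frac{2^{-n}}{\tau_{\mathrm o}}=2^{-n}\Big[\Big(1+\frac1{\tau_{\mathrm o}}\Big)^n-\frac1{\tau_{\mathrm o}}\Big]\ge2^{-n}.$$
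Thus every $\mathbb A_t$ is nonempty. Tracing predecessors gives arbitrarily long sequences with $\xi_t\in\mathbb A_t$ and $\xi_{t+1}\in\eta\xi_t+(1-\eta)\mathbb B$. By compactness, there is an infinite one.

Since $0\le\rho-\eta\le1-\eta$, its disturbances (26) satisfy $\|w_t\|+\|v_t\|\le6a(1-\eta)=\bar w$. Using $\tau_{\mathrm o}\le2m$, we conclude that
$$\liminf_{t\to\infty}\mathbf e^\top x_t\ge r\tau_{\mathrm c}\ge Q/24.$$

**Part III ($\eta>\rho$).** Choose $r=am^{-1/n}/3$ and $\xi_t=\rho^t\xi_0$, so the disturbances (26) vanish. By (4), each condition $\xi_t\notin\mathbb O_t$ with $t<m$ excludes a ball of initial values of radius less than $am^{-1/n}$. These $m$ balls have too little volume to cover $\mathbb B$. For a remaining $\xi_0\in\mathbb B$, (4) and $\tau_{\mathrm c}\le2m$ give
$$\mathbf e^\top x_m\ge r\sum_{t=0}^{m-1}\rho^t\ge\frac{rm}3\ge\frac Q{108}.\qquad∎$$

Hence the pointwise bound in Corollary 1 is optimal on the class up to a constant and the logarithmic factor. If $\eta\le\rho$, the same holds for the average bound. The output in this example is nonsmooth, so Theorem 2 does not apply to it.

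### Bounding each correction separately

The construction in [1, Prop. 2] uses an observer $\hat x^+=f(\hat x,u)+\hat L(\hat x,u,y)$, where $\hat L=0$ if $y=h_{\mathrm w}(\hat x,u,0)$. The set $\{V_{\mathrm o}\le e_{\max}\}$ is robustly invariant for all inputs. The resulting tube level satisfies
$$s_{\max}\ge\tau_{\mathrm c}\sigma_3(\bar d),\tag{27}$$
where $\bar d$ bounds $\|\hat L\|$ on that set for all inputs and admissible disturbances.

**Proposition 5.** For $\eta=\rho$, the class $\mathcal S(n,\eta,\rho,\Lambda)$ contains a system for which every such observer, every $\delta$-ISS CLF, and every level satisfying (27) give
$$\sup\{\|x\|:(x,u)\in\mathbb T(0,0,e_{\max},s_{\max})\}\ge\bar w\tau_{\mathrm c}^2/2.$$

*Proof.* Superscripts denote components. Consider
$$x^1_{t+1}=\rho x^1_t+w^1_t,\qquad x^2_{t+1}=2x^2_t+y^1_t+u^2_t+w^2_t,$$
$$y^1=\max\{x^1-u^1,0\},\qquad y^2=x^2,$$
with $x^i_{t+1}=w^i_t$ for $i>2$. This system belongs to the class, with the Euclidean distance as both Lyapunov functions and $\kappa=\bar u+(x^1-\bar x^1,\,-2(x^2-\bar x^2))$.

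Start from $x_0=\hat x_0=0$, and apply $u=(\tau_{\mathrm c}\bar w,0)$ and $w=\bar w\mathbf e$ for $T$ steps. The outputs and the estimate remain zero, while $x^1_T=a:=\tau_{\mathrm c}\bar w(1-\rho^T)$. From then on let $w=0$. Apply $u_T=0$, and afterwards any inputs with $u^1_t\ge\max\{x^1_t,\hat x^1_t\}$. The error $\epsilon_t=x^2_t-\hat x^2_t$ satisfies
$$\epsilon_{T+1}\ge a-\bar d,\qquad\epsilon_{t+1}-\bar d\ge2(\epsilon_t-\bar d)\quad(t>T).$$
The error is bounded by invariance, so $a\le2\bar d$. Letting $T\to\infty$ gives $\bar d\ge\tau_{\mathrm c}\bar w/2$.

By (3b) and (27), the set $\{x:V_\delta(0,x)\le s_{\max}\}$ is invariant under $x^+=f(x,\kappa(x,0,0))+\bar d\,\mathbf e$. It contains the origin, and hence points whose first coordinate tends to $\tau_{\mathrm c}\bar d\ge\bar w\tau_{\mathrm c}^2/2$. These are states of the tube. ∎

Proposition 5 concerns the general construction in [1, Prop. 2]. It does not exclude better bounds obtained by verifying a tube inequality directly for a particular plant.

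## VI. Conclusion

A scalar reserve lets tube-based output feedback MPC plan for the discounted sum of the estimator corrections, and a suitable estimator can be built from a detectability Lyapunov function alone. For Lipschitz systems with $n\ge2$ states and linear comparison functions, the resulting tube has the optimal worst-case order up to a logarithmic factor. For quadratic Lyapunov functions and regular outputs, the required estimation step is convex.

We do not know whether the logarithmic factor is necessary. Our lower bound for average performance covers only $\eta\le\rho$, and the practical benefit on specific plants remains to be evaluated.
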